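# Edge Covers of Setpairs with Additive Deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a crossing bisupermodular requirement function on the setpairs of a digraph with $m$ edges. Cheriyan and Vempala showed that the covering LP for $f$ can have an extreme point whose entries are all $O(1/\sqrt m)$. We ask what is gained if every requirement may be missed by an additive amount $\beta$. (1) There are instances in which cost at most $2-\varepsilon$ times the LP value forces $\beta=\Omega_\varepsilon(\sqrt m)$, whereas a variant of iterative rounding always achieves factor $2$ with $\beta=O(\sqrt m)$. (2) For $C\log^{16}m\le\beta\le m/2$, where $C$ is a constant, the worst-case ratio of cost to LP value is $\Theta(\log m/\log\beta)$. (3) For $k$-vertex connected spanning subgraphs, cost at most $7/6-\varepsilon$ times the LP value can force a loss of $\Omega(\varepsilon\sqrt k)$ in connectivity. With $k$ part of the input, it is NP-hard to avoid a loss of order $\sqrt k$ at near-optimal cost.

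## 1. Introduction

Frank and Jordán [5] introduced the following model for vertex connectivity problems. Let $G=(V,E)$ be a digraph with nonnegative edge costs $c$. A *setpair* $W=(W_t,W_h)$ consists of two vertex sets, its *tail* and its *head*. An edge $uv$ *covers* $W$ if $u\in W_t$ and $v\in W_h$, and $\delta(W)$ is the set of edges covering $W$. Each setpair has a nonnegative integer requirement $f(W)$. The linear programming relaxation of the covering problem is

$$
(LP)\qquad \text{minimize } \sum_e c_ex_e\quad\text{subject to}\quad x(\delta(W))\ge f(W)\ \ \forall W,\qquad 0\le x\le 1 .
$$

We always assume that $f$ is crossing bisupermodular (see Section 2) and that (LP) is feasible. Its optimal value is denoted by $\mathrm{lp}$.

Cheriyan and Vempala [3] (see also [4]) proved that every nonzero extreme point has an entry $\Omega(1/\sqrt{|E|})$. Hence Jain's iterative rounding method [7] finds a solution of cost $O(\sqrt{|E|})\,\mathrm{lp}$. They also showed that the bound on the entries is best possible. Aazami, Cheriyan and Laekhanukit [1] gave extreme points with all entries $O(1/\sqrt k)$ for $k$-vertex connected spanning subgraphs.

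These examples limit one algorithm, and other algorithms do better. Nutov [8] obtained cost $O(\log|V|)\,\mathrm{lp}$ for crossing families, which correspond to zero-one requirements. Belgi and Nutov [2] recently obtained cost $O(1)\,\mathrm{lp}$ for $k$-vertex connectivity.

A standard way to strengthen iterative rounding is to relax the constraints by a small additive amount [11]. Hershkowitz, Klein and Zenklusen [6] did this for edge connectivity in undirected graphs. They find a $(k-10)$-edge connected spanning subgraph whose cost is at most the LP value for connectivity $k$, and the constant has since been lowered [9]. It is asked in [12] whether a constant additive loss also suffices for vertex connectivity.

We determine how far such relaxation can go for setpairs. Call $J\subseteq E$ a *$\beta$-cover* if $|J\cap\delta(W)|\ge f(W)-\beta$ for all $W$. Our main example, in Section 4, shows that every constant cost factor requires a polynomial deficit $\beta$.

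**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all positive integers $d$ and $\beta$, there is an instance with unit costs and $|E|\le (C_\varepsilon d^2\beta)^d$ in which every $\beta$-cover costs more than $(1-\varepsilon)\,d\cdot\mathrm{lp}$.*

In Sections 2 and 3 we prove two upper bounds. From now on $m\ge2$ is an upper bound on $|E|$, and $\log$ has base 2.

**Theorem 1.2.** *Every instance has a $28\sqrt m$-cover of cost at most $2\,\mathrm{lp}$. It can be found by solving $O(m)$ linear programs of the form (LP).*

By Theorem 1.1 with $d=2$, no method can guarantee both cost $(2-\varepsilon)\,\mathrm{lp}$ and deficit $o(\sqrt m)$.

**Theorem 1.3.** *There is a constant $C$ such that, for $C\log^{16}m\le\beta\le m$, every instance has a $\beta$-cover of cost at most $80\,\frac{\log m}{\log\beta}\,\mathrm{lp}$.*

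**Corollary 1.4.** *For a sufficiently large constant $C$ and integers $\beta$ with $C\log^{16}m\le\beta\le m/2$, the worst ratio of the cost of a cheapest $\beta$-cover to $\mathrm{lp}$, over instances with at most $m$ edges, is $\Theta(\log m/\log\beta)$.*

Section 5 answers the question from [12] in the negative. For $k$-vertex connectivity, the requirement of a pair of disjoint nonempty vertex sets is $k$ minus the number of vertices in neither set, or zero if this is negative.

**Theorem 1.5.** *The following hold for graphs, and for digraphs, with zero-one costs.*

*(1) For infinitely many $k$ there is an instance of $k$-vertex connectivity in which, for all $0<\varepsilon\le 1/6$, every spanning subgraph of cost at most $(7/6-\varepsilon)\,\mathrm{lp}$ has vertex connectivity at most $k-\varepsilon\sqrt k/4$.*

*(2) There is a constant $\eta>0$ such that, with $k$ and a budget $B$ in the input, it is NP-hard to distinguish between two cases: some $k$-vertex connected spanning subgraph costs at most $B$; or every spanning subgraph of cost at most $(1+\eta)B$ has vertex connectivity less than $k-\eta\sqrt k$.*

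Both upper bounds use the following procedure, called *Relax*. Its input is a requirement function $g$, and it starts with $J=\emptyset$ and $\theta=0$. The *current requirement* of $W$ is $(g(W)-|J\cap\delta(W)|-\theta)^+$. While this function is nonzero, compute an optimal extreme point $x$ of its LP on the edges $E\setminus J$. If some $x_e\ge1/2$, add $e$ to $J$. Otherwise, increase $\theta$ by one.

The output is a $\theta$-cover of $g$. As in [7], its cost is at most twice the LP value for $g$: adding $e$ lowers the LP value by at least $c_e/2$, and increasing $\theta$ does not raise it. The difficulty is to bound $\theta$. We do not measure progress by the number of fractional edges. Instead we track the weight needed to cover the current requirement when *all* ordered pairs of vertices are available. This is the fractional version of the quantity in the min-max theorem of [5].

## 2. Extreme Points with No Edge of Value One Half

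We use the notation of [3]. Write $W\preceq Y$ if $W_t\supseteq Y_t$ and $W_h\subseteq Y_h$. Two setpairs are *dependent* if their tails meet and their heads meet. They *cross* if they are dependent and incomparable. Their *corners* are

$$W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h),\qquad W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h).$$

Call $W$ *$g$-positive* if $g(W)>0$. A nonnegative integer-valued function $g$ is *crossing bisupermodular* if

$$g(W)+g(Y)\le g(W\otimes Y)+g(W\oplus Y)\tag{1}$$

for all crossing, and hence all dependent, $g$-positive setpairs.

For a vector $y$ indexed by ordered pairs of vertices (parallel copies are allowed), let $y(W)$ be the total weight of the pairs covering $W$. Each pair covers at least as many of $W,Y$ as it covers of their corners. So for $y\ge0$, the function $y(\cdot)$ satisfies the reverse of (1) for all setpairs. The same is true of constants and of modular functions of $W_h$. If $h$ is a nonnegative integer-valued sum of such functions, then $(g-h)^+$ is again crossing bisupermodular.

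We need three facts from [3].

**(A)** [3, Theorem 2.1] If $x$ is an extreme point of the LP for $g$ and $0<x<1$, then there is a noncrossing family $\mathcal L$ of $|E|$ $g$-positive setpairs that are *tight*, meaning $x(W)=g(W)$, and whose sets $\delta(W)$ have linearly independent incidence vectors.

**(B)** [3, Lemma 2.3] If $Z$ and $L$ cross, then a setpair that crosses one of their corners crosses $Z$ or $L$.

**(C)** [3, Lemma 3.1] A noncrossing family of setpairs with nonempty tails and heads is *diamond-free*: every interval of the order $\preceq$ on it is a chain.

The terms *node*, *arc*, *successor* and *predecessor* refer to the Hasse diagram of such a family, directed upwards. The nodes covered by a pair $e$ are pairwise dependent, so they form a chain. A node between two of them is also covered. Hence they form a directed path $p(e)$.

An arc $(W,W')$ is *plain* if $W'$ is the only successor of $W$ and $W$ is the only predecessor of $W'$. Let $\pi(\mathcal L)$ be the number of pairs $M\preceq T$ with $M$ minimal and $T$ maximal in $\mathcal L$.

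**Lemma 2.1.** *A diamond-free family $\mathcal L$ has at most $4\pi(\mathcal L)$ arcs that are not plain, and at least $|\mathcal L|-5\pi(\mathcal L)$ plain arcs.*

*Proof.* The nodes above a minimal node $M$ form a tree rooted at $M$, whose leaves are maximal nodes. In a tree with $l$ leaves, fewer than $2l$ arcs leave nodes with two or more children. Summing over $M$, at most $2\pi(\mathcal L)$ arcs leave nodes with several successors. Symmetrically, at most $2\pi(\mathcal L)$ arcs enter nodes with several predecessors.

The plain arcs partition the nodes into paths. Each path starts at a minimal node or at the end of an arc that is not plain. So there are at most $5\pi(\mathcal L)$ paths. □

Let $\pi(g)$ be the maximum of $\pi(\mathcal L)$ over noncrossing families of $g$-positive setpairs. Let $\nu(g)$ be the minimum total weight of a vector $y\ge0$ on $V\times V$ with $y(W)\ge g(W)$ for all $W$.

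**Theorem 2.2.** *Let $g$ be crossing bisupermodular. If the LP for $g$ has an extreme point $x$ with all entries less than $1/2$, then $\nu(g)\le10\,\pi(g)$.*

*Proof.* Delete the edges with $x_e=0$, take $\mathcal L$ from (A), and put $\pi=\pi(g)$. Every path $p(e)$ is nonempty, since the incidence matrix is nonsingular.

For a plain arc $(W,W')$, consider the symmetric difference of $\delta(W)$ and $\delta(W')$. If it contains $e$, then $p(e)$ ends at $W$ or starts at $W'$. So each edge lies in at most two of these differences.

Each difference is nonempty by linear independence. Since $x(W)-x(W')$ is an integer and $0<x<1/2$, it has at least two edges. If it has exactly two, then one covers $W$, the other covers $W'$, and their values are equal. In this case we call the arc a *link* from the first edge to the second.

Suppose there are $n_1$ links and $n_2$ other plain arcs. Then $2n_1+3n_2\le2|E|$, and $n_1+n_2\ge|E|-5\pi$ by Lemma 2.1. Hence $n_1\ge|E|-15\pi$. The links therefore join the edges into at most $15\pi$ sequences, which we call *runs*. The edges $e_1,\dots,e_l$ of a run have a common value $\xi<1/2$, and $p(e_1),\dots,p(e_l)$ are consecutive parts of one directed path.

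For $i\le j$, let the *shortcut* $e_{ij}$ have the tail of $e_j$ and the head of $e_i$. It covers all nodes of $p(e_i)\cup\dots\cup p(e_j)$. It covers no other node of $\mathcal L$. Such a node would be comparable with all of these, so it would lie below the first or above the last, and then $e_i$ or $e_j$ would cover it.

Consider the vectors $y\ge0$ on the shortcuts that satisfy $y(W)\ge g(W)$ for all $W$ and, in each run,

$$\sum_{i\le k\le j}y(e_{ij})=\xi\qquad(k=1,\dots,l).\tag{2}$$

The vector $x$ is one of them. Choose $y$ of minimum total weight. By (2), all members of $\mathcal L$ are tight for $y$. Extend $\mathcal L$ to a maximal noncrossing family $\mathcal L'$ of $g$-positive setpairs that are tight for $y$.

By (2), the shortcuts $e_{ik}$ with $i\le k$ have the same total weight as the shortcuts $e_{k+1,j}$ with $j>k$. This weight is less than $1/2$. If it is positive, call the link from $e_k$ to $e_{k+1}$ *broken*.

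**Claim.** If $(W,W')$ is a broken link, then the path from $W$ to $W'$ in $\mathcal L'$ has an arc that is not plain in $\mathcal L'$.

We first finish the proof using the claim. The paths of distinct links are arc-disjoint. Indeed, suppose the paths of $(W,W')$ and $(Y,Y')$ share an arc. Then $W\prec Y'$ and $Y\prec W'$. Both links are plain in $\mathcal L$, so $W'\preceq Y'\preceq W'$, and the links coincide.

By Lemma 2.1, at most $4\pi$ links are broken. Each shortcut of positive weight stops at the end of a run or at a broken link. So the total weight of $y$ is at most $(15\pi+4\pi)/2\le10\pi$. □

*Proof of the Claim.* Suppose all arcs of the path are plain. Choose $a=e_{ik}$ and $b=e_{k+1,j}$ of positive weight, and put $c=e_{ij}$. Let $z$ be $1$ on $c$, be $-1$ on $a$ and $b$, and be zero elsewhere.

We first show that $z(L)=0$ for all $L\in\mathcal L'$. If $L$ is comparable with neither $W$ nor $W'$, then none of $a,b,c$ covers it. Otherwise, since the arcs are plain, one of three cases holds.

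(i) $L\preceq W$. Then $L_t$ contains the tails of $a$, $b$ and $c$. The head of $b$ is not in $W_h$, so it is not in $L_h$. Since $a$ and $c$ have the same head, $z(L)=0$.

(ii) $L\succeq W'$. This is symmetric to (i).

(iii) $W\prec L\prec W'$. Then $c$ covers $L$. Any shortcut covering $L$ also covers a node of $\mathcal L$, which must be $\preceq W$ or $\succeq W'$. So the shortcut covers $W$ or $W'$. Those covering only $W$ are the shortcuts $e_{i'k}$. They have the same tail, so all or none of them cover $L$. Likewise, all or none of the shortcuts $e_{k+1,j'}$ cover $L$. The two groups have the same weight, which lies in $(0,1/2)$, and $y(L)-y(W)$ is an integer. Hence exactly one group covers $L$, and $z(L)=0$.

Next we show that $z(Z)\ge0$ for every $Z$ with $y(Z)=g(Z)$, by induction on the number of members of $\mathcal L'$ that $Z$ crosses. If $g(Z)=0$, then neither $a$ nor $b$ covers $Z$. If $Z$ is positive and crosses no member, then $Z\in\mathcal L'$. Otherwise $Z$ crosses some $L\in\mathcal L'$, and

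$$y(Z)+y(L)\ge y(Z\otimes L)+y(Z\oplus L)\ge g(Z\otimes L)+g(Z\oplus L)\ge g(Z)+g(L).$$

Equality holds throughout. Thus both corners are tight, and each of $a,b$ contributes equally to the two sides of the first inequality. It follows that $z(Z)+z(L)\ge z(Z\otimes L)+z(Z\oplus L)$. By (B), each corner crosses fewer members of $\mathcal L'$ than $Z$ does. So $z(Z)\ge0$.

Consequently, for small $\epsilon>0$, the vector $y+\epsilon z$ is nonnegative, covers $g$ and satisfies (2). Its weight is less than that of $y$, a contradiction. □

## 3. Covers of Low Cost and Small Deficit

This section proves Theorems 1.2 and 1.3. In a run of Relax, let $g_\theta$ be the current requirement just before the counter is increased from $\theta$, if this happens. Put $\nu_\theta=\nu(g_\theta)$. Then $1\le\nu_\theta\le m$, and Theorem 2.2 applies to $g_\theta$.

Let $\tau$ be a positive integer. If $W$ is $g_{\theta+\tau}$-positive, then $g_\theta(W)>\tau$. No pair of vertices covers two members of an antichain in a noncrossing family. Therefore

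$$\text{a noncrossing antichain of $g_{\theta+\tau}$-positive setpairs has at most $\nu_\theta/\tau$ members.}\tag{3}$$

*Proof of Theorem 1.2.* Run Relax on $f$. Applying (3) to the minimal nodes and to the maximal nodes gives $\nu_{\theta+\tau}\le10(\nu_\theta/\tau)^2$. So if $\nu_\theta\le4^j$ and $\tau=7\cdot2^j$, then $\nu_{\theta+\tau}\le4^{j-1}$. Use this for $j=\lceil\log_4m\rceil,\dots,1,0$. Since $\nu_\theta$ is never below $1$, the final value of $\theta$ is at most $\sum_j7\cdot2^j<28\sqrt m$. □

Say that $g$ has *fan-in* at most $q$ if, for each $g$-positive $W$, any family of $g$-positive setpairs $\preceq W$ with pairwise disjoint heads has at most $q$ members. Put $\lambda=\lfloor\log m\rfloor+1$.

**Lemma 3.1.** *If $g$ has fan-in at most $q$, where $q>0$, then Relax stops with $\theta\le\lambda\lceil20q\rceil$.*

*Proof.* In a noncrossing family, the minimal nodes below a node $T$ all contain $T_t$ in their tails, so their heads are disjoint. By (3) and Theorem 2.2, $\nu_{\theta+\tau}\le10q\,\nu_\theta/\tau$. Hence $\nu_\theta$ halves every $\lceil20q\rceil$ steps, and this cannot happen $\lambda$ times. □

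We make the fan-in small by placing *tokens* on vertices and excusing one unit of requirement for each token in the head of a setpair. For a set $R$ of tokens, $R(X)$ is the number of its tokens on the vertex set $X$. The next lemma shows that a small part of a set of tokens that excuses everything is enough to bound the fan-in.

**Lemma 3.2.** *Suppose that $f(W)\le F$ and $f(W)\le R(W_h)$ for all $W$, where $|R|\le m$. Let $s$ and $b$ be positive integers. Then there is $R'\subseteq R$ with $|R'|\le4\lambda|R|/s$ such that*

$$g(W)=\bigl(f(W)-s-b-R'(W_h)\bigr)^+$$

*has fan-in at most $2sF/b$.*

*Proof.* Put $f'=(f-s)^+$. Fix a vertex $u$ that is the tail of an edge of $G$. Choose a minimal $B\subseteq R$ such that $B(W_h)\ge f'(W)$ whenever $u\in W_t$. Call $K$ *$u$-tight* if $u\in K_t$ and $B(K_h)=f'(K)>0$.

By minimality, each token of $B$ lies in the head of a $u$-tight setpair. If the heads of two $u$-tight setpairs meet, then by (1) both of their corners $Y$ satisfy $B(Y_h)=f'(Y)$. So the maximal $u$-tight setpairs, which we call *$u$-blocks*, have disjoint heads, and these heads contain all of $B$.

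For a $u$-block $K$, let $\mathcal Y(K)$ consist of the setpairs $Y$ with $u\in Y_t$ and $Y_h\subseteq K_h$. They satisfy $f'(Y)\le B(Y_h)\le f'(K)$. Those with $f'(Y)=f'(K)$ are $u$-tight, and their heads contain all tokens of $B$ on $K_h$. Hence they are closed under $\otimes$ and have a least member $K^*$. Note that $R(K^*_h)\ge f(K^*)>s$.

For each $u$ and each $u$-block $K$, list the following sets of tokens:

- the set of tokens of $R$ on $K^*_h$;
- $\lfloor f'(K)/s\rfloor$ disjoint sets, each consisting of $s$ tokens of $B$ on $K_h$.

The list has at most $2m^2$ sets, each of size at least $s$. The greedy algorithm finds a set $R'$ meeting all of them, with $|R'|\le(1+\ln 2m^2)|R|/s\le4\lambda|R|/s$.

For every $Y\in\mathcal Y(K)$ we have

$$f'(K)-f'(Y)\ \ge\ \frac{f'(K)}{2s}-R'(Y_h).\tag{4}$$

If $f'(K)\ge s$, this holds because

$$f'(Y)-R'(Y_h)\le(B\setminus R')(K_h)\le f'(K)-\lfloor f'(K)/s\rfloor.$$

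If $f'(K)<s$, it holds because either $f'(Y)\le f'(K)-1$, or $Y_h\supseteq K^*_h$ and so $R'(Y_h)\ge1$.

Now let $W$ be $g$-positive. Some edge of $G$ covers $W$; let $u$ be its tail. Let $K^1,\dots,K^l$ be the $u$-blocks whose heads meet $W_h$. Put $Z^0=W$ and $Z^i=Z^{i-1}\oplus K^i$. The setpair $Y^i=Z^{i-1}\otimes K^i$ belongs to $\mathcal Y(K^i)$ and has head $W_h\cap K^i_h$. Inductively, (1) gives

$$f'(Z^i)-f'(Z^{i-1})\ge f'(K^i)-f'(Y^i)\ge0,$$

so every $Z^i$ is $f'$-positive. Summing and using (4),

$$F\ge f'(Z^l)\ge f'(W)-R'(W_h)+\sum_i\frac{f'(K^i)}{2s}\ge\frac{B(W_h)}{2s}.$$

A $g$-positive setpair $M\preceq W$ has $u\in M_t$, so $B(M_h)\ge f'(M)>b$. At most $B(W_h)/b\le2sF/b$ such setpairs can have disjoint heads. □

*Proof of Theorem 1.3.* Choose $C$ so that $\beta\ge(425\lambda^2)^8$. Suppose the residual requirement $f$ is at most $F$, where $\beta<F\le m$. We describe a *round* that reduces this bound to $F^{7/8}$. Every LP in the round has value at most $\mathrm{lp}$, since the original optimal solution, restricted to the unbought edges, remains feasible.

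Put one token on the head of each edge, so that $f(W)\le R(W_h)$. Let $s=\lceil F^{1/2}\rceil$ and $b=\lceil F^{3/4}\rceil$. A *stage* applies Lemma 3.2 and runs Relax on the resulting function $g$, whose fan-in is at most $4F^{3/4}$. It buys a set $J$ of cost at most $2\,\mathrm{lp}$. By Lemma 3.1, the number $\ell=s+b+\theta$ is at most $85\lambda F^{3/4}$. Moreover,

$$\bigl(f(W)-|J\cap\delta(W)|-\ell\bigr)^+\le R'(W_h)\qquad\text{for all }W.$$

The next stage uses the left side in place of $f$, and $R'$ in place of $R$.

Each stage divides the number of tokens by at least $s/(4\lambda)\ge F^{1/4}$. After at most $5\log m/\log F$ stages, no token is left. At that point, the edges bought miss each requirement by at most the sum of the numbers $\ell$. This sum is at most $425\lambda^2F^{3/4}\le F^{7/8}$. The round costs at most $10(\log m/\log F)\,\mathrm{lp}$.

Start with $F=m$ and repeat while $F>\beta$. Counting from the last round backwards, the total cost is at most

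$$10\,\frac{\log m}{\log\beta}\,\mathrm{lp}\sum_{i\ge0}(7/8)^i=80\,\frac{\log m}{\log\beta}\,\mathrm{lp}.\qquad\square$$

## 4. A Tight Example

We now prove Theorem 1.1. The edges will be partitioned into rows in $d$ unrelated ways. A $\beta$-cover must contain many complete rows of each partition, while one fractional solution serves all $d$ partitions at once.

Put

$$L=\lceil d\,\mathrm e^{4/\varepsilon}\rceil,\qquad r=\lceil2\beta/\varepsilon\rceil,\qquad D=rL^2,\qquad m=D^d.$$

Then $D\le C_\varepsilon d^2\beta$ for $C_\varepsilon=12\,\mathrm e^{8/\varepsilon}/\varepsilon$. The digraph consists of $m$ vertex-disjoint edges of unit cost, identified with the points of $\{1,\dots,D\}^d$.

An *$i$-line* is a set of $D$ edges that differ only in coordinate $i$. Arrange each line into $rL$ ordered *rows* of $L$ edges. For now the arrangements are arbitrary. Define vertex sets recursively, starting from $A_0(e)=\{\mathrm{tail}(e)\}$ and $B_{d+1}(e)=\{\mathrm{head}(e)\}$:

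- $A_i(e)$ is the union of the sets $A_{i-1}(e')$ over all $e'$ on the $i$-line through $e$, except those that come after $e$ in its row;
- $B_i(e)$ is the union of the sets $B_{i+1}(e')$ over all $e'$ on the $i$-line through $e$, except those that come before $e$ in its row.

By induction, $\mathrm{tail}(e)\in A_i(e)$ and $\mathrm{head}(e)\in B_i(e)$, and the following holds.

$(\ast)$ If $\mathrm{tail}(a)\in A_i(e)$, then $a$ and $e$ agree in the coordinates greater than $i$. If $\mathrm{head}(b)\in B_i(e)$, then $b$ and $e$ agree in the coordinates less than $i$.

A *transversal* $T$ of an $i$-line consists of one edge from each row. Let $T^{\le}$ consist of the edges of $T$ and all edges before them in their rows. Define $T^{\ge}$ symmetrically, and put

$$W(T)=\Bigl(\ \bigcup_{e\in T^\le}A_{i-1}(e),\ \ \bigcup_{e\in T^\ge}B_{i+1}(e)\Bigr).$$

Let $f$ be $r$ on all the setpairs $W(T)$, and zero elsewhere.

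**Proposition 4.1.** *We have $\delta(W(T))=T$ for each transversal $T$, and $f$ is crossing bisupermodular.*

*Proof.* Suppose that $a$ has its tail in $A_{i-1}(e)$ and its head in $B_{i+1}(e')$, where $e$ and $e'$ lie on one $i$-line. By $(\ast)$, $a=e=e'$. So $\delta(W(T))=T^\le\cap T^\ge=T$.

Let $T$ and $T'$ be transversals of an $i$-line and a $j$-line, with $i\le j$. Suppose that both setpairs have $\mathrm{tail}(a)$ in their tails and $\mathrm{head}(b)$ in their heads. Put $z_l=(b_1,\dots,b_l,a_{l+1},\dots,a_d)$. By $(\ast)$, the two lines pass through $z_i$ and $z_{j-1}$ respectively, and

$$z_i\in T^\ge,\qquad \mathrm{head}(b)\in B_{i+1}(z_i),\qquad z_{j-1}\in (T')^\le,\qquad \mathrm{tail}(a)\in A_{j-1}(z_{j-1}).$$

If $i=j$, the lines coincide. As $e$ ranges over this line, the sets $A_{i-1}(e)$ are disjoint, and so are the sets $B_{i+1}(e)$. Hence the corners are the setpairs of two transversals: one takes the later of the two chosen edges in each row, and the other takes the earlier. So (1) holds.

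Suppose $i<j$. By $(\ast)$, the only term in the union defining $A_l(z_l)$ that can contain $\mathrm{tail}(a)$ is $A_{l-1}(z_{l-1})$. Descending from $l=j-1$, we get $A_i(z_i)\subseteq A_{j-1}(z_{j-1})$. Symmetrically, $B_j(z_{j-1})\subseteq B_{i+1}(z_i)$. No edge of $T^\le$ comes after $z_i$ in its row, and no edge of $(T')^\ge$ comes before $z_{j-1}$ in its row. Therefore

$$W(T)_t\subseteq A_i(z_i)\subseteq A_{j-1}(z_{j-1})\subseteq W(T')_t,$$
$$W(T')_h\subseteq B_j(z_{j-1})\subseteq B_{i+1}(z_i)\subseteq W(T)_h .$$

The two setpairs are comparable, so they do not cross. □

**Proposition 4.2.** *The lines can be arranged so that every edge set containing at least $r-\beta$ complete rows of each line has more than $(1-\varepsilon)dm/L$ edges.*

*Proof.* Arrange the lines independently and uniformly at random. Put $M=dm/L$, $p=(1-\varepsilon)d/L$ and $s=r-\beta$. Then $p\le\mathrm e^{-4/\varepsilon}$ and $s\ge(1-\varepsilon/2)r$.

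Fix $J$ with $|J|\le pm$. For a line $\Lambda$, let $p_\Lambda=|J\cap\Lambda|/D$. The probability that $J$ contains $s$ rows of $\Lambda$ is at most $2^{rL}p_\Lambda^{sL}$. There are $dm/D$ lines, and the mean of the numbers $p_\Lambda$ is at most $p$. By the inequality of arithmetic and geometric means, $J$ contains $s$ rows of every line with probability at most

$$\bigl(2^{rL}p^{sL}\bigr)^{dm/D}\le2^Mp^{(1-\varepsilon/2)M}.$$

The number of sets $J$ is at most $(\mathrm e/p)^{pm}=(\mathrm e/p)^{(1-\varepsilon)M}$. So the probability that some $J$ succeeds is at most $(2\mathrm e\,p^{\varepsilon/2})^M\le(2/\mathrm e)^M<1$. □

*Proof of Theorem 1.1.* Each transversal has $rL$ edges. So $x_e=1/L$ is feasible, and $\mathrm{lp}\le m/L$.

Let $J$ be a $\beta$-cover. In any line, take a transversal that picks an edge outside $J$ from every row that has one. It must meet $J$ in at least $r-\beta$ edges, so $J$ contains at least $r-\beta$ rows of the line. Now apply Proposition 4.2. □

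*Proof of Corollary 1.4.* The upper bound is Theorem 1.3. For the lower bound, take $C\ge C_{1/2}$ and $d=\lfloor\log m/(4\log\beta)\rfloor$. If $d\ge1$, then $(C_{1/2}d^2\beta)^d\le\beta^{4d}\le m$, and Theorem 1.1 gives ratio at least $d/2$. If $d=0$, take one setpair of requirement $2\beta$, covered by $2\beta$ edges of unit cost. It has ratio $1/2$. □

## 5. An Example for Vertex Connectivity

We now build rows, as in Section 4, inside a graph. Take an $L$-uniform hypergraph with $n$ elements and hyperedges $A_0,\dots,A_{p-1}$, where $L\ge2$ and all degrees lie between $1$ and $\Delta$. Let $N$ be a positive multiple of $Lp$, and put

$$r=\frac{Nn}{Lp}\le N,\qquad k=(L+\Delta)N^2.$$

The graph contains $N^2$ copies of the hypergraph, indexed by $(a,b)\in\{1,\dots,N\}^2$. Edges have cost zero unless they are called *unit edges*, which have cost one.

- For each element $v$ and each $a$, there is a clique $T(v,a)$ on the $N$ vertices $v^{a,1},\dots,v^{a,N}$.
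- For each copy $(a,b)$ and each hyperedge $\{v_1,\dots,v_L\}$, there is a *row*. It consists of disjoint sets of new vertices $S_1,\dots,S_L$, with $|S_1|=1$ and $|S_l|=N$ for $l\ge2$. For $l\ge2$, the set $S_l$ is completely joined to $T(v_{l-1},a)$. For every $l$, a unit edge joins one vertex of $S_l$ to $v_l^{a,b}$.
- For each $j\in\{0,\dots,p-1\}$ and each $b$, take the row of $A_{(j+a)\bmod p}$ in copy $(a,b)$, for $a=1,\dots,N$. The vertices of these $N$ rows form a clique $S(j,b)$. Every row lies in one such clique, and each such clique has $N/p$ rows of each hyperedge.
- There is a clique $Q$ of at least $2k$ new vertices. Each of the above cliques $K$ is completely joined to a set $P(K)\subseteq Q$, and these sets are disjoint.

For $T=T(v,a)$, let $\Gamma(T)$ be the set of row vertices that are completely joined to $T$. It has at most $\Delta N^2$ vertices. For $S=S(j,b)$ and $T=T(v,a)$ we choose

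$$|P(S)|=k-(L-1)N^2-r\ \ge N+1,\qquad |P(T)|=k-N-|\Gamma(T)|\ \ge N.$$

**Proposition 5.1.** *If the hypergraph has a fractional perfect matching $\mu$, then the LP for $k$-vertex connectivity has a solution of cost $nN^2$. This solution is integral if $\mu$ is.*

*Proof.* Let $x_e=\mu_A$ on the unit edges of each row of $A$, and $x_e=1$ elsewhere. The cost is $nN^2$. A *fan* from a vertex $w\notin Q$ is a set of $k$ paths from $w$ to $Q$ that are disjoint except at $w$. We construct a random fan that uses each edge $e$ with probability at most $x_e$.

Let $w\in S=S(j,b)$. The $\mu$-values of the rows of $S$ sum to $r$, so we can choose exactly $r$ rows at random with these marginals. In an unchosen row, match $S_l$ to $T(v_{l-1},a)$ for each $l\ge2$. In a chosen row, take its $L$ unit edges, and match the remaining $N-1$ vertices of $S_l$ to those of $T(v_{l-1},a)$ for each $l\ge 2$.

Different rows of $S$ have different indices $a$, so together these edges form a matching of size $(L-1)N^2+r$. Extend each matching edge back to $w$ inside $S$, and forward to its own vertex of the relevant set $P(T)$. With the edges from $w$ to $P(S)$, this gives a fan.

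Let $w\in T=T(v,a)$. At each vertex of $T$, choose one unit edge according to $\mu$. The other ends of these $N$ edges are distinct and lie outside $\Gamma(T)$. So $w$ has disjoint paths to these ends and to the vertices of $\Gamma(T)$. A clique $S$ has only one row with index $a$, so at most $N+1$ of the paths end in $S$. Extend them to distinct vertices of $P(S)$. With the edges from $w$ to $P(T)$, this gives a fan.

Now partition the vertices into $X,Y,Z$, with $X,Y$ nonempty and $|Z|<k$. If $Q$ meets both $X$ and $Y$, then at least $|Q\setminus Z|-1\ge k$ of its edges join them. Otherwise we may assume $Q\cap X=\emptyset$. In a fan from a vertex of $X$, at least $k-|Z|$ paths avoid $Z$, and each of them has an edge between $X$ and $Y$. Taking expectations proves the constraint for $(X,Y)$. □

**Proposition 5.2.** *Let $\eta,\beta\ge0$. If some spanning subgraph $H$ has cost at most $(1+\eta)nN^2$ and vertex connectivity at least $k-\beta$, then the hypergraph has a matching of size at least*

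$$\frac nL-\eta n-\frac{(n+p)\beta}{N}.$$

*Proof.* Call a row *complete* if $H$ contains all its unit edges. Call a vertex $v^{a,b}$ *bare* if $H$ has no unit edge at it.

Suppose a clique $S=S(j,b)$ has $q<N$ complete rows. In each other row, choose $l$ such that the $l$th unit edge is missing, and put $S_1,\dots,S_l$ into a set $X$. In $H$, the neighbours of $X$ outside $X$ lie in $P(S)$, in $S\setminus X$, or in the cliques $T(v_1,a),\dots,T(v_{l-1},a)$ of these rows. An incomplete row accounts for $(L-1)N$ of these vertices, and a complete row for one more. So $X$ has at most $k-r+q$ neighbours, and they separate it from $Q\setminus P(S)$. Hence $q\ge r-\beta$. This also holds if $q=N$.

If a clique $T$ has $q>0$ bare vertices, then this set has at most $k-q$ neighbours, which separate it from $Q\setminus P(T)$. Hence $q\le\beta$.

In total there are at least $pN(r-\beta)$ complete rows and at most $nN\beta$ bare vertices. Keep just one unit edge at each vertex $v^{a,b}$ that is not bare. This discards at most $\eta nN^2+nN\beta$ edges, and each spoils at most one row. In each copy, the rows that remain complete form a matching of the hypergraph. Averaging over the $N^2$ copies gives the bound. □

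*Proof of Theorem 1.5.* (1) Take the triangle, so that $L=\Delta=2$, $n=p=3$ and $k=4N^2$. Proposition 5.1 with $\mu=1/2$ gives $\mathrm{lp}\le3N^2$. A largest matching has size one. So Proposition 5.2 with $\eta=1/6-\varepsilon$ gives $\beta\ge\varepsilon N/2=\varepsilon\sqrt k/4$.

(2) We use Petrank's theorem on bounded-degree three-dimensional matching [10]. There are constants $\Delta$ and $\gamma>0$ for which it is NP-hard to decide whether a 3-uniform hypergraph of maximum degree at most $\Delta$ has a perfect matching, or has no matching larger than $(1-\gamma)n/3$. We may assume that no element is isolated.

Take $N=3p$ and $B=nN^2$, so the graph has polynomial size. A perfect matching gives a $k$-vertex connected spanning subgraph of cost $B$. Conversely, by Proposition 5.2 and $p\le\Delta n/3$, a subgraph of cost at most $(1+\eta)B$ and connectivity at least $k-\eta\sqrt k$ gives a matching of size at least

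$$\frac n3-\eta n\Bigl(1+(1+\Delta/3)\sqrt{3+\Delta}\Bigr).$$

For a small enough constant $\eta$, this exceeds $(1-\gamma)n/3$.

For digraphs, replace each edge by two opposite edges of the same cost. Proposition 5.1 then holds with cost $2nN^2$. Consider a subgraph of cost at most $2(1+\eta)nN^2$. After reversing it if necessary, at most $(1+\eta)nN^2$ of its unit edges are directed away from the rows. The proof of Proposition 5.2 applies to these edges, using out-neighbours of $X$ and in-neighbours of the bare vertices. □

## 6. Conclusion

Corollary 1.4 determines the price of an additive deficit up to a constant factor, but we have not determined the constant. In particular, we give no upper bound on the deficit at cost below $2\,\mathrm{lp}$. It remains open whether, for each fixed integer $d\ge1$, cost $d\cdot\mathrm{lp}$ always allows deficit $m^{1/(d+1)+o(1)}$. By Theorem 1.1, this exponent would be best possible.
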